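# The imaging depth of highly scattering sparse random media

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many of the scatterers in an opaque medium can be located from its backscatter at a single frequency. The medium is a layered, periodic 2D slab of lossless point scatterers, coupled through its $M$ propagating modes to all orders of multiple scattering. We assume that the layers are very sparse, that the random positions lie on a known subwavelength grid, and that the strengths come from a known finite set. For slabs with at most $M^{2-\varepsilon}$ scatterers, we give a polynomial-time algorithm that, with high probability, recovers the first $M^{4/3}/\log^{C}M$ of them exactly from a noisy reflection matrix. Conversely, no method locates more than $O(M^{4/3}\log M)$ of them on average, even from the full scattering matrix with polynomially small Gaussian noise. The imaging depth of this model is therefore $M^{1/3}$ mean free paths, up to logarithmic factors.

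## 1. Introduction

A thick layer of randomly placed scatterers reflects almost all of the light that falls on it. The theory of Dorokhov, Mello, Pereyra and Kumar (DMPK) [2,3] predicts that a few wavefronts nevertheless pass through, and wavefront shaping experiments support this [4]. Jin, Nadakuditi and Michielssen [1] studied the effect in a sparse medium with one point scatterer per layer. They used the fact that each layer has a reflection matrix of rank one, modeled the singular vectors of the layers as isotropic, and obtained a transmission coefficient distribution that agrees well with simulations.

Open channels show that power can be delivered deep into the medium. To image or focus there, one must also know where the power goes. Isotropic models cannot address this, because they discard the positions of the scatterers. In the DMPK ensemble, for instance, the output singular vectors of the transmission matrix are independent of the reflection matrix. We return to the physical medium of [1] and ask how much of it the reflection matrix reveals.

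Imaging with singly scattered waves is limited by their exponential attenuation [5], which leads to a depth of order $\log M$ mean free paths. Kang *et al.* [6] go deeper in experiments by fitting a stack of phase plates to the reflection matrix. For point scatterers with multiple scattering there are recovery results for subspace methods [7,8] and for sparse optimization [9,10,11]. Those known to us need either fewer scatterers than sensors or scattering weak enough to linearize. The information carried by speckle patterns is studied in [12,13].

In this paper we determine the imaging depth, up to logarithms, under the grid and sparsity assumptions of Section 2. The answer can be guessed from the transmission coefficient distribution. A stack of $n\gg M$ layers has about $M^2/n$ open channels [14]. What lies behind it affects the data through about $(M^2/n)^2$ numbers. These can specify $n$ further scatterers only if $n\lesssim M^{4/3}$. We prove that this count is a true obstruction and that an efficient algorithm attains it. The algorithm thus works at depths where the unscattered wave is attenuated by a factor $\exp(-M^{1/3-o(1)})$.

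The algorithm proceeds layer by layer, as in layer stripping [15], but it never inverts a transfer matrix. It uses scatterers already found as guide stars [16] and combines their time-reversed waves to focus on the next layer. The analysis rests on the rank-one structure, which makes the reflection matrix almost a martingale in the number of layers. It includes Ohm's law up to logarithms at fixed scattering strength; see [17] for Ohm's law in a weak-disorder limit. The converse compares entropies, in the spirit of Mandache [18].

Section 2 gives the setup and the two theorems. Section 3 describes the effect of adding one scatterer, and Section 4 presents the algorithm. Section 5 estimates the transmitted waves. Sections 6 and 7 prove the theorems. Two computations are left to the appendices.

## 2. Setup

The wavelength is $1$. The slab has period $D$ in $x$, where $D$ is large and at distance at least $1/4$ from the integers. There are $M=2\lfloor D\rfloor+1$ propagating modes, with longitudinal wavenumbers $\kappa_n=2\pi\sqrt{1-n^2/D^2}$ for $|n|\le\lfloor D\rfloor$. As in [1], only these modes are modeled. We write $L=\log M$ and, for $\rho=(x,y)$,

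$$w_n=\frac{\kappa_n^{-1}}{\sum_{n'}\kappa_{n'}^{-1}},\qquad W=\operatorname{diag}(w_n),\qquad v(\rho)=\Big(\sqrt{w_n}\,e^{i(2\pi nx/D+\kappa_ny)}\Big)_n .$$

The vector $v(\rho)$ has unit norm. A forward wave with power-normalized coefficients $\varphi$ has field proportional to $v(\rho)^T\varphi$ at $\rho$. We take the backward modes to be the complex conjugates of the forward ones. A point scatterer at $\rho$ then has scattering matrix

$$\begin{pmatrix}0&I\\ I&0\end{pmatrix}+\gamma\binom{v(\rho)}{\bar v(\rho)}\binom{v(\rho)}{\bar v(\rho)}^{T}.$$

It is lossless when $\operatorname{Re}\gamma=-|\gamma|^2$, and $|\gamma|$ is its scattering strength.

Fix $A\ge2$ and $0<\varepsilon<1$. The slab has $N$ layers of thickness $\ell$, where $D^2\le\ell\le D^A$. Put $h=L^{-2}$. The *sites* of layer $m$ are the points

$$\big(pD/\lceil D/h\rceil,\ (m-1)\ell+p'h\big),\qquad 0\le p<\lceil D/h\rceil,\quad 0\le p'<n_y:=\lfloor \ell/2h\rfloor .$$

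Layer $m$ contains one scatterer $(\rho_m,\gamma_m)$, with $\rho_m$ uniform on its sites. The $\gamma_m$ have a fixed, known distribution on a finite set $\Gamma$ of lossless values with $0<|\gamma|<1$. All these variables are independent. A mean free path is of the order of $M$ layers.

The cascade of the first $m$ layers has a unitary symmetric scattering matrix

$$S_m=\begin{pmatrix}r_m&t_m^T\\ t_m&r'_m\end{pmatrix}.$$

Thus $r_N$ and $t_N$ are the blocks $S_{11}$ and $S_{21}$ of [1], up to the labeling of modes. We use $\|\cdot\|$ for Euclidean and Frobenius norms and $\|\cdot\|_{\rm op}$ for the operator norm. Positive constants $c,C$ may depend on $A$, $\varepsilon$ and the law of $\gamma$, and $M$ is always sufficiently large.

### 2.1 The imaging depth

Let $Z$ denote a matrix of independent standard complex Gaussians, independent of the medium.

**Theorem 1.** *In the model above, let $N\le M^{2-\varepsilon}$ and*
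$$\hat r=r_N+E+\sigma Z,$$
*where $0\le\sigma\le M^{-1/3}$ and $E$ is an arbitrary matrix with $\|E\|_{\rm op}\le M^{-1/3}$. There is a constant $C_0$ such that, with probability at least $1-e^{-cL^2}$, the algorithm of Section 4 applied to $\hat r$ returns $(\rho_j,\gamma_j)$ exactly for all*
$$j\le\min\big(N,\ M^{4/3}L^{-C_0}\big).$$
*It uses a number of arithmetic operations polynomial in $M$.*

**Theorem 2.** *In the model above, let $N\le M^2$ and $\hat S=S_N+\sigma Z$ with $\sigma\ge M^{-A}$. The mutual information between the medium and $\hat S$ is at most $CM^{4/3}L^2$. For any estimates $\hat\rho_j$ computed from $\hat S$,*
$$\mathbb E\,\#\{j:\ |\hat\rho_j-\rho_j|\le1\}\le CM^{4/3}L .$$

For $N\le M^{2-\varepsilon}$ and $M^{-A}\le\sigma\le M^{-1/3}$, the number of scatterers that can be located is therefore $\min(N,M^{4/3})$, up to logarithms. Access to the far side, unlimited computation and any polynomial reduction of the noise leave the exponent unchanged. When $N\le M^{4/3}L^{-C_0}$, the noisy reflection matrix determines the whole slab, and hence the transmission matrix.

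Our condition $\ell\ge D^2$ is stronger than the condition $\ell>\sqrt D$ of [1]. We do not treat denser layers, positions off the grid, or recovery in slabs as long as the localization length, $N\approx M^2$.

## 3. Background: the effect of adding one scatterer

Write $v_m=v(\rho_m)$ and

$$b_m=t_{m-1}^Tv_m,\qquad z_m=\bar v_m+r'_{m-1}v_m,\qquad \xi_m=\frac{\gamma_m}{1-\gamma_mv_m^Tr'_{m-1}v_m}.$$

Note that $c\le|\xi_m|\le C$. Let waves $a$ and $u$ be incident on the first $m$ layers from the left and right. The amplitude $f$ radiated by scatterer $m$ solves $f=\gamma_m(b_m^Ta+z_m^Tu+f\,v_m^Tr'_{m-1}v_m)$. It leaves the slab as $fb_m$ on the left and $fz_m$ on the right. Hence

$$S_m=S_{m-1}+\xi_m\binom{b_m}{z_m}\binom{b_m}{z_m}^{T}.\tag{1}$$

In particular $t_m=(I+\xi_mz_mv_m^T)t_{m-1}$. The first factor has determinant $(1+\gamma_m)\xi_m/\gamma_m$, so $t_m$ is invertible.

For an incident vector $x$, define

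$$\varphi_m=t_mx,\qquad T_m(x)=\|\varphi_m\|^2,\qquad \psi_m=r'_m\bar\varphi_m=-t_m\overline{r_mx}.$$

The last equality follows from unitarity. Since $T_m(x)=\|x\|^2-\|r_mx\|^2$, Eq. (1) gives

$$T_m(x)-T_{m-1}(x)=2\operatorname{Re}\big[\xi_m(v_m^T\psi_{m-1})(v_m^T\varphi_{m-1})\big]-|\xi_m|^2|v_m^T\varphi_{m-1}|^2\|b_m\|^2.\tag{2}$$

The geometry enters through the next lemma, proved in Appendix A. Part (b) is an analogue of Zygmund's $L^4$ estimate [19]. Part (c) is a quantitative form of the analyticity principle of [20].

**Lemma 3.** *Let $v=v(\rho)$, with $\rho$ uniform on the sites of one layer.*

*(a) We have $c/M\le w_n\le CM^{-1/2}$, $\|W\|^2\le CL/M$ and $\mathbb E\,\bar vv^T=W$. Moreover $\|W^{-1/2}\mathbb E[vv^T]W^{-1/2}\|_{\rm op}\le CM^{-3/2}$.*

*(b) For every square matrix $X$,*
$$\operatorname{Var}(v^TX\bar v)+\mathbb E|v^TXv|^2\le C\|W^{1/2}XW^{1/2}\|^2\le C\|X\|_{\rm op}^2L/M .$$
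*Consequently $\mathbb E\|Y^Tv\|^4\le C\|W^{1/2}Y\|^4$ for every $Y$ with $M$ rows.*

*(c) If $\|R\|_{\rm op}\le1$ and $\gamma\in\mathbb C$ has modulus at most $\max_{\gamma'\in\Gamma}|\gamma'|$, then*
$$\Big\|\mathbb E\,\frac{vv^T}{1-\gamma v^TRv}\Big\|_{\rm op}\le CM^{-2}.$$

*(d) There is $\delta_0=\delta_0(A)>0$ such that, for sites $\rho,\rho'$ in different layers of index at most $M^2+1$ and any sequence $(f_n)$,*
$$|v(\rho)^T\operatorname{diag}(f_n)\,\bar v(\rho')|\le M^{-\delta_0}\Big(\max_n|f_n|+\sum_n|f_{n+1}-f_n|\Big).$$

*(e) Distinct sites of one layer satisfy $|v(\rho)^T\bar v(\rho')|\le1-cL^{-4}$.*

We shall use the notation

$$g_m=\|t_m\|^2,\qquad q_m=\|W^{1/2}t_m\|^2,\qquad \theta_m=\frac{M}{M+m},$$

$$\gamma_*=\mathbb E\gamma_1,\qquad \alpha^2=\mathbb E|\gamma_1|^2=-\operatorname{Re}\gamma_*,\qquad P=I+\gamma_*W .$$

Here $g_m$ is the sum of the transmission coefficients. The matrix $P$ describes the attenuation of the mean wave in one layer, and $|P_{nn}|\le e^{-\alpha^2w_n/2}$.

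Set $\mu=M^{-\delta}$ with $\delta=\min(\delta_0/2,1/12,\varepsilon)$. Since $w_n$ increases with $|n|$, the diagonals of $(MW)^{-1}$ and of all the powers $P^p$ have uniformly bounded size and variation. So Lemma 3(d) gives, for sites in different layers,

$$|v(\rho)^TP^p\bar v(\rho')|\le\mu,\qquad |v(\rho)^T(MW)^{-1}\bar v(\rho')|\le\mu.\tag{3}$$

## 4. An algorithm that uses recovered scatterers as guide stars

Let $s=\lceil ML^{-6}\rceil$. Suppose that the first $j-1$ scatterers have been found. Then $S_0,\dots,S_{j-1}$ are known from Eq. (1).

For each site $\rho$ of layer $j$ we form a probing wavefront $a=a(\rho)$. If $j<2s$, put $k=0$ and $a=\bar v(\rho)$. Otherwise put $k=j-s$ and, for $k-s<m\le k$,

$$\chi_m=v_m^T(MW)^{-1}\bar v(\rho),\qquad d_m=\bar\gamma_m\,t_{m-1}^*\big(\chi_m\bar v_m-M^{-1}\bar v(\rho)\big).$$

With sums over the same range of $m$, let

$$a=\frac{\sum_m d_m}{\alpha^2M^{-1}\sum_m q_{m-1}}.\tag{4}$$

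The vector $t_{m-1}^*\bar v_m=\bar b_m$ is the time reversal of the wave emitted by scatterer $m$. The factors $\chi_m$ phase these waves so that they add up at $\rho$.

Now compute

$$\mathsf C_j(\rho)=a(\rho)^T(\hat r-r_{j-1})\,a(\rho).$$

Take as $\hat\rho_j$ a site that maximizes $|\mathsf C_j|$, and as $\hat\gamma_j$ the element of $\Gamma$ nearest to $\mathsf C_j(\hat\rho_j)$. Then pass to layer $j+1$. There are polynomially many sites, so the operation count is polynomial.

## 5. Analytically characterizing the transmitted waves

In this section and the next, $N\le M^{2-\varepsilon}$. Let $\mathcal F_m$ be the $\sigma$-field generated by the first $m$ scatterers, and let $\mathbb E_m$ be the corresponding conditional expectation. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cL^2}$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le L^CY$ with $C$ independent of all indices.

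### 5.1 A martingale inequality for the scattering matrix

**Lemma 4.** *Let $X_m$ be adapted, with values in a finite-dimensional Hilbert space. Given $\mathcal F_{m-1}$, let $B_m$ be the largest possible norm of $X_m-\mathbb E_{m-1}X_m$, and let $\Sigma_m$ be its second moment. W.o.p., for all $k<l\le N$ with $\max_{k<m\le l}B_m\le M^{10}$,*
$$\Big\|\sum_{k<m\le l}(X_m-\mathbb E_{m-1}X_m)\Big\|\le2L\Big(\sum_{k<m\le l}\Sigma_m\Big)^{1/2}+2L^2\max_{k<m\le l}B_m+M^{-10}.$$

*Proof.* Consider a Hilbert space martingale with increments bounded by $b$ and total conditional variance at most $\varsigma^2$. By Pinelis [21, Theorem 3.4], its norm ever exceeds $u$ with probability at most $2\exp(-u^2/(2\varsigma^2+2bu/3))$. Take $u=L\varsigma+L^2b$, and apply this to our sum, stopped just before either bound is violated. Finish with a union bound over $k$ and over dyadic $b,\varsigma\in[M^{-11},M^{12}]$. ∎

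We use polynomially many instances of this lemma and work on the event that all of them hold. The inductions below are then deterministic. We omit additive errors $O(M^{-9})$, which never matter.

Let $X=\binom{X_1}{X_2}$ have $2M$ rows, and regard its columns as incident waves. Put $X_+=t_{m-1}X_1+r'_{m-1}X_2$ and

$$[X]_m^2=\|W^{1/2}X_+\|^2+\|W^{1/2}X_2\|^2,\qquad \{X\}_m=\max_\rho\|X_+^Tv(\rho)+X_2^T\bar v(\rho)\|,$$

where $\rho$ ranges over layer $m$. These measure the typical and the peak field in that layer. For $Y$ with $M$ rows, write $Y^\to=\binom Y0$ and $Y^\leftarrow=\binom0Y$. With $\mathbf P=\operatorname{diag}(I,P)$, define

$$\Delta_m(X,Y)=X^TS_mY-(\mathbf PX)^TS_{m-1}\mathbf PY .$$

**Lemma 5.** *If $X,Y$ are $\mathcal F_{m-1}$-measurable, then*
$$\|\mathbb E_{m-1}\Delta_m(X,Y)\|\le C\sqrt{L/M}\,[X]_m[Y]_m .$$
*After centering, $\Delta_m(X,Y)$ has norm at most $C\{X\}_m\{Y\}_m$ and conditional second moment at most $C[X]_m^2[Y]_m^2$.*

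*Proof.* Let $e(X)=X_+^Tv_m+X_2^T\bar v_m$. By Eq. (1),

$$\Delta_m=\xi_me(X)e(Y)^T-\gamma_*(X_+^TWY_2+X_2^TWY_+)-\gamma_*^2X_2^TWr'_{m-1}WY_2 .$$

Only the first term depends on scatterer $m$. Lemma 3(b) gives $\mathbb E_{m-1}\|e(X)\|^4\le C[X]_m^4$, and the second assertion follows.

Lemma 3(b) also gives $\mathbb E_{m-1}|\xi_m-\gamma_m|^2\le CL/M$. So replacing $\xi_m$ by $\gamma_m$ changes the mean by at most $C\sqrt{L/M}[X]_m[Y]_m$. By Lemma 3(a), the mean of the first term then cancels the second term, up to $CM^{-3/2}[X]_m[Y]_m$. The third term is at most $\|W\|_{\rm op}[X]_m[Y]_m$. ∎

Write $\omega_H=\lceil ML^2/H\rceil$. Let $X,Y$ be $\mathcal F_k$-measurable with norms at most $M$, let $0<l-k\le\omega_1$, and put $X_m=\mathbf P^{l-m}X$ and $Y_m=\mathbf P^{l-m}Y$. The sum of the $\Delta_m(X_m,Y_m)$ telescopes. Lemmas 4 and 5, with Cauchy–Schwarz for the means, give

$$\|X^TS_lY-X_k^TS_kY_k\|\le L^2\Big(\sum_{k<m\le l}[X_m]_m^2[Y_m]_m^2\Big)^{1/2}+L^3\max_{k<m\le l}\{X_m\}_m\{Y_m\}_m.\tag{5}$$

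Grazing modes have large weights $w_n$, but they are also quickly attenuated. Let $\Pi_H$ project onto the modes with $w_n>H/M$, where $1\le H\le\sqrt M$. Both $P^{\omega_1}$ and $P^{\omega_H}\Pi_H$ have operator norm at most $e^{-cL^2}$.

Let $\zeta_m$ be the maximum of $\|W^{1/2}z_m\|$ over the possible positions $\rho_m$. For $X=(\Pi_HW^{1/2})^\leftarrow$ we have $[X_m]_m^2\le2\|W\|^2$ and $\{X_m\}_m\le\zeta_m$. Let $\phi_m$ be the lower block of $S_mY_m$. For any $l>k$, Eq. (5), started at time $\max(k,l-\omega_H)$, yields

$$\|\Pi_HW^{1/2}\phi_l\|\le\mathbf 1_{l-k<\omega_H}\|W^{1/2}\phi_k\|+\frac{CL^{7/2}}{\sqrt H}\max_m[Y_m]_m+L^3\max_m\zeta_m\{Y_m\}_m.\tag{6}$$

The maxima are over $\max(k,l-\omega_H)<m\le l$. The remaining modes contribute at most $\sqrt{H/M}\,\|\phi_l\|$ to $\|W^{1/2}\phi_l\|$. We mostly take $H=K:=L^{10}$, for which the middle coefficient is below $1/L$.

### 5.2 Waves sent back from later layers

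Let $\mathcal U_l$ consist of the vectors $P^pv(\rho)$, where $0\le p\le N-l$ and $\rho$ is a site of one of the layers $l+1,\dots,N+1$. This set has polynomial size. For $m\le l$, both $\mathcal U_l$ and $P^{l-m}\mathcal U_l$ are contained in $\mathcal U_m$.

**Lemma 6.** *W.o.p., for all $l\le N$ and $u,u'\in\mathcal U_l$,*
$$|u^Tr'_lu'|\le\mu,\qquad \|W^{1/2}r'_lu\|\le2\sqrt{K/M}.$$

*Proof.* We use induction, starting from $r'_0=0$. The claim at time $m-1$ and Eq. (3) imply, for $u\in\mathcal U_m$,

$$\{u^\leftarrow\}_m\le2\mu,\qquad [u^\leftarrow]_m\le3\sqrt{K/M},\qquad \zeta_m\le3\sqrt{K/M},\qquad |\xi_m-\gamma_m|\le C\mu.\tag{7}$$

Apply Eq. (5) from time $\max(0,l-\omega_1)$, where the initial term is zero or negligible. It gives $|u^Tr'_lu'|\prec M^{-1/2}+\mu^2$, which implies the first bound. Eq. (6) with $k=0$ and $H=K$ gives $\|W^{1/2}r'_lu\|\le(1+3/L+6L^3\mu)\sqrt{K/M}$. ∎

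For $Y$ with $M$ rows, put

$$J_l(Y)=\|W^{1/2}t_lY\|,\qquad V_l(Y)=\max_{u\in\mathcal U_l}\|u^Tt_lY\| .$$

Then $J_l=[Y^\to]_{l+1}\le\{Y^\to\}_{l+1}\le V_l$. Suppose $Y$ is $\mathcal F_k$-measurable with $\|Y\|\le M$. For $l>k$ and $u\in\mathcal U_l$, Eqs. (5)–(7) give

$$\|u^Tt_lY-u^TP^{l-k}t_kY\|\le L^9\max J_m+L^4\mu\max V_m,\tag{8}$$

$$J_l\le\sqrt{K/M}\,\|t_lY\|+\mathbf 1_{l-k<\omega_K}J_k+L^{-1}\max J_m+L^9M^{-1/2}\max V_m.\tag{9}$$

The maxima are over $k\le m<l$, restricted to $m\ge l-\omega_1$ in Eq. (8) and to $m\ge l-\omega_K$ in Eq. (9).

For $l\ge k+\omega_1$, these inequalities show that $B_l=J_l+L^{-10}V_l$ satisfies

$$B_l\le\sqrt{K/M}\,\|t_lY\|+\tfrac12\max_{l-\omega_1\le m<l}B_m .$$

Iterating $\lceil L^2\rceil$ times shows that the wave spreads evenly over the sites:

$$J_l(Y)\le V_l(Y)\prec M^{-1/2}\max_{l-ML^5\le m\le l}\|t_mY\|\qquad(l\ge k+ML^5).\tag{10}$$

### 5.3 Ohm's law

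**Proposition 7.** *W.o.p., for all $l\le N$,*
$$L^{-21}M\theta_l\le g_l\le CM\theta_l,\qquad cg_l/M\le q_l\le2Kg_l/M,\qquad V_l(I)\prec\sqrt{\theta_l}.$$

*Proof.* The lower bound on $q_l$ follows from Lemma 3(a). Assume the bounds on $g$ and $q$ at all times before $l$. At those times $g\ge M^{\varepsilon/2}$. By Eq. (1),

$$g_{m-1}-g_m=2\operatorname{Re}(\xi_mb_m^T\bar r_{m-1}b_m)+|\xi_m|^2\|b_m\|^4 .$$

This is bounded by $C\|b_m\|^2\le C$, and its conditional second moment is at most $Cq_{m-1}^2$. By Lemma 3(c), the first term has conditional mean $O(g_{m-1}/M^2)=o(q_{m-1}^2)$. The conditional mean of the whole expression is therefore between $cq_{m-1}^2$ and $Cq_{m-1}^2$.

It follows that $1/g_m-1/g_{m-1}$ has conditional mean between $c/M^2$ and $CK^2/M^2$. Its size is at most $C/g_{m-1}^2$, and its second moment is at most $CK^2/(Mg_{m-1})^2$. By Lemma 4, the centered increments up to time $l$ sum to

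$$O_\prec\Big(\frac{\sqrt l}{M^2\theta_l}+\frac1{(M\theta_l)^2}\Big)=O_\prec\Big(\frac{M^{-\varepsilon/2}}{M\theta_l}\Big).$$

Since $g_0=M$, the bounds on $g_l$ follow.

If $l\le\omega_K$, then $r_l$ has rank at most $l$. Hence $g_l\ge M/2$, and $q_l\le1$ suffices. Otherwise let $G$ be the maximum of $g_m$ over $l-\omega_K\le m\le l$. We have $q_m^2\le\|W\|^2g_m\le CLg_m/M$, so Lemma 4 gives

$$G-g_l\le CL^{-7}G+O_\prec(\sqrt G).$$

Thus $G\le2g_l$. Now apply Eq. (9) with $Y=I$, using $J_m^2=q_m$ and $V_m\le1$. It gives $q_l\le2Kg_l/M$ and closes the induction.

Finally, $V_l(I)\le1\le2L\sqrt{\theta_l}$ for $l<2\omega_1$. For larger $l$ we have $\theta_{l-\omega_1}\le2\theta_l$, and Eq. (8) gives $V_l(I)\le L^{15}\sqrt{\theta_l}$ by induction. ∎

### 5.4 The decay of a shaped wavefront

A wavefront designed for the front part of the slab may cross that part very efficiently. We must show that its transmission afterwards decays at least as fast as Ohm's law predicts. Let $n_*=\lceil M^{4/3}\rceil$.

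**Proposition 8.** *If the vector $a$ is $\mathcal F_{n_*}$-measurable, then w.o.p., for $2n_*\le l\le N$,*
$$T_l(a)+MJ_l(a)^2\prec\|a\|^2\,n_*/l .$$

*Proof.* We compare $a$ with a standard complex Gaussian vector $x_0$, independent of the medium and included in $\mathcal F_0$. Given the medium, $T_m(x_0)$ is a sum of independent exponentials with means at most one and total mean $g_m\ge M^{\varepsilon/2}$. So w.o.p. $\|x_0\|\le M$ and $g_m/2\le T_m(x_0)\le2g_m$ for all $m$. Assuming $a\ne0$, put

$$x_1=M^{1/3}L^{-11}a/\|a\|,\qquad R_m=T_m(x_1)/T_m(x_0).$$

Then $R_m\le1$ for $m\le2n_*$. By Eq. (10) and Proposition 7, it suffices to prove that $R_m\le2$ for all $m$.

Suppose this holds for $m<l_1$, where $l_1>2n_*$. In Steps 1–3 all times are less than $l_1$, and $x$ is either $x_0$ or $x_1$. On intervals of length $O_\prec(M)$ beyond $n_*$, the quantity $\theta_m$ varies by a factor $1+o(1)$, and we write it as $\theta$. Note that $\theta\le\mu$ and $1/M\le2\mu\theta$.

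*Step 1: bounds on the fields.* By hypothesis $T_m(x)\prec M\theta$. So Eq. (10) gives $V_m(x)\prec\sqrt\theta$ for $m\ge n_*+ML^5$. We claim that, for $m\ge2n_*$,

$$\|W^{1/2}\psi_m\|^2\prec\theta+M^{1/2}\theta^2.\tag{11}$$

Let $k=m-\lceil ML^5\rceil$ and $x'=\overline{r_kx}$. Eq. (5), applied to $I^\to$ and $x^\to$ on consecutive intervals, gives $\|(r_i-r_k)x\|\prec\sqrt M\theta$ for $k\le i\le m$. Hence $\|\psi_i+t_ix'\|\prec\sqrt M\theta$, and so $\|t_ix'\|\prec\sqrt{M\theta}$. Eq. (10) now gives $J_m(x')\prec\sqrt\theta$. Together with $\|W\|_{\rm op}\le CM^{-1/2}$, this proves Eq. (11).

*Step 2: a transport equation.* Let $\nu_m\in\mathbb R^M$ be the diagonal of $W+r'_{m-1}Wr'^*_{m-1}$, and let $w=(w_n)$. The entries of $\nu_m$ are positive and sum to $2-q_{m-1}$. Also $w\cdot\nu_m\le2\|W\|^2\prec1/M$. Starting from zero at time $m_0=\lceil3n_*/2\rceil$, define

$$\eta_m(x)=(I-2\alpha^2W)\,\eta_{m-1}(x)+\alpha^2J_{m-1}(x)^2\,\nu_m .$$

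We claim that, for $l\ge m_0+\omega_1$,

$$T_l(x)=\mathbf 1\cdot\eta_l(x)+O_\prec(\mu M\theta),\qquad J_l(x)^2=w\cdot\eta_l(x)+O_\prec(\mu\theta).\tag{12}$$

Let $\Omega$ be $I$ or $MW$. For $l-\omega_1\le m\le l$, put $\Omega_m=\Omega(I-2\alpha^2W)^{l-m}$. Then $\|\Omega_m\|_{\rm op}\le C\sqrt M$ and $\sum_m\|\Omega_m\|_{\rm op}\prec M$. With $u_m=\Omega_m\bar\varphi_{m-1}$, Eq. (1) gives

$$\varphi_m^*\Omega_m\varphi_m-\varphi_{m-1}^*\Omega_{m-1}\varphi_{m-1}=2\operatorname{Re}\Delta_m(u_m^\leftarrow,x^\to)+|\xi_mv_m^T\varphi_{m-1}|^2\,z_m^*\Omega_mz_m .$$

By Step 1, $\|u_m\|^2\prec\|\Omega_m\|_{\rm op}M\theta$. Also $[u_m^\leftarrow]_m^2\le CM^{-1/2}\|u_m\|^2$ and $\{u_m^\leftarrow\}_m\le2\|u_m\|$. By Lemmas 4 and 5, the first terms on the right sum to $O_\prec(M^{3/4}\theta)$.

By Eq. (7), $z_m^*\Omega_mz_m\prec1$. So each second term is $O_\prec(\theta)$, and their centered sum is $O_\prec(\sqrt M\theta)$. By Lemma 3(b), $z_m^*\Omega_mz_m$ differs from $\mathbf 1\cdot\Omega_m\nu_m$ by $O_\prec(M^{-1/2}\|\Omega_m\|_{\rm op})$ in the conditional $L^2$ norm. The conditional mean of the second term is therefore

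$$\alpha^2J_{m-1}(x)^2\;\mathbf 1\cdot\Omega_m\nu_m+O_\prec\big(\mu\theta+M^{-1/2}\|\Omega_m\|_{\rm op}\theta\big).$$

Sum over $m$. The contributions from time $l-\omega_1$ are negligible, and Eq. (12) follows.

*Step 3: the two waves acquire the same angular profile.* Fix $l\ge2n_*$ and put $k=l-\omega_1$. For $k\le m\le l$, let $f_m=\eta_m(x_1)-R_k\eta_m(x_0)$. By Eq. (12), $w\cdot f_m\prec\theta$ and

$$f_m=(I-2\alpha^2W)f_{m-1}+\alpha^2\big(w\cdot f_{m-1}+O_\prec(\mu\theta)\big)\nu_m .$$

The sum $\mathbf 1\cdot f_m$ is $O_\prec(\mu M\theta)$ at $m=k$. In each step it changes by $-\alpha^2q_{m-1}\,w\cdot f_{m-1}+O_\prec(\mu\theta)=O_\prec(\mu\theta)$. It therefore remains $O_\prec(\mu M\theta)$.

The smallest weight is $w_0$, which is of order $1/M$. We may thus replace $w$ by $w-w_0\mathbf 1$ in the scalar product above. Since $\|\nu_m\|_1\le2$, this gives

$$\|f_m\|_1\le(1-2\alpha^2w_0)\|f_{m-1}\|_1+O_\prec(\mu\theta).$$

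Hence $\|f_l\|_1\prec\mu M\theta$.

Take $H=\mu^{-1/2}$. The definition of $\eta$ and the bound $w\cdot\nu_m\prec1/M$ give $w\cdot\Pi_H\eta_l(x)\prec\theta/H$. It follows that

$$|w\cdot f_l|\prec H\|f_l\|_1/M+\theta/H\prec\sqrt\mu\,\theta .$$

Eq. (12) now shows that $R_l=R_k+O_\prec(\mu)$ and that

$$J_l(x_1)^2-R_lJ_l(x_0)^2=O_\prec(\sqrt\mu\,\theta).\tag{13}$$

*Step 4: the ratio does not drift.* Let $2n_*<m\le l_1$. With the same $H$, Eq. (6) and Proposition 7 give

$$\|W^{1/2}t_{m-1}\|_{\rm op}^2\le H/M+\|\Pi_HW^{1/2}t_{m-1}\|^2\prec\sqrt\mu\,\theta .$$

By Lemma 3(b), the conditional variance of $\|b_m\|^2$ is then $O_\prec(\sqrt\mu\,\theta^2)$. Its conditional mean is $q_{m-1}$.

Let $\delta T(x)=T_m(x)-T_{m-1}(x)$. Eq. (2), Lemma 3(b,c) and Step 1 yield

$$\mathbb E_{m-1}\delta T(x)=-\alpha^2q_{m-1}J_{m-1}(x)^2+O_\prec(\mu^{1/4}\theta^2),$$

$$|\delta T(x)|\prec\sqrt M\theta,\qquad \mathbb E_{m-1}\,\delta T(x)^2\prec\theta^2+M^{1/2}\theta^3 .$$

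Now

$$R_m-R_{m-1}=\frac{\delta T(x_1)-R_{m-1}\delta T(x_0)}{T_{m-1}(x_0)+\delta T(x_0)} .$$

This increment is $O_\prec(M^{-1/2})$, and its conditional second moment is $O_\prec(M^{-2}+M^{-3/2}\theta_m)$. By Eq. (13), its conditional mean is $O_\prec(\mu^{1/4}\theta_m/M+M^{-2}+M^{-3/2}\theta_m)$.

We have $\sum_m\theta_m\le CML$ and $N\le M^{2-\varepsilon}$. Lemma 4 therefore gives $R_{l_1}\le R_{2n_*}+o(1)\le2$, which closes the induction. ∎

## 6. Properties of the probing wavefronts

Fix $j\le\min(N,M^{4/3})$ and a site $\rho$ of layer $j$. Let $k$ and $a$ be as in Section 4, computed from the true scatterers. Then $a$ is $\mathcal F_k$-measurable. In this section $\theta=\theta_j\ge M^{-1/3}/2$, so both $M^{-1/4}\sqrt\theta$ and $M^{-1/2}$ are at most $2\mu\theta$.

The next lemma says that, beyond layer $k$, the probe behaves like a wave focused on $\rho$ through a nearly transparent medium.

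**Lemma 9.** *W.o.p. $\|a\|^2\prec1/\theta$, and $J_l(a)^2\prec1/(M\theta)$ for $l\ge j$. Moreover, there are probability weights $\pi_m$ on $j-2s\le m\le k$ such that*
$$u^Tt_la=\sum_m\pi_m\,u^TP^{l-m}\bar v(\rho)+O_\prec(\mu)\qquad(k\le l\le N,\ u\in\mathcal U_l).\tag{14}$$

*Proof.* We first prove the norm bound, and Eq. (14) for $l=k$. Both are trivial if $k=0$, so assume $j\ge2s$.

By Lemma 3(a), $\mathbb E_{m-1}d_m=0$. Eq. (3) and Lemma 3(b) give $|\chi_m|\le\mu$ and $\mathbb E|\chi_m|^4\le C/M^2$. Proposition 7 gives $\|b_m\|\prec\sqrt\theta$ for every possible $\rho_m$. Hence

$$\|d_m\|\prec\mu\sqrt\theta,\qquad \mathbb E_{m-1}\|d_m\|^2\prec\theta/M .$$

By Lemma 4, the partial sums $a_m=\sum_{k-s<i\le m}d_i$ satisfy $\|a_m\|\prec\sqrt\theta$. The denominator in Eq. (4) is at least $L^{-C}\theta$, so $\|a\|^2\prec1/\theta$.

For $u\in\mathcal U_k$, put $u_m=P^{k-m}u$. By Eq. (1), the increment of $u_m^Tt_ma_m$ is

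$$\Delta_m(u_m^\leftarrow,a_{m-1}^\to)+u_m^Tt_{m-1}d_m+\xi_m(z_m^Tu_m)\,b_m^Td_m .$$

We sum the three terms separately.

For the first, $[a_{m-1}^\to]_m\prec M^{-1/4}\sqrt\theta$ and $\{a_{m-1}^\to\}_m\prec\theta$. By Eq. (7) and Lemmas 4 and 5, its sum is $O_\prec(\mu\theta)$.

The second has mean zero and size $O_\prec(\mu\theta)$. By Lemma 3(b), its second moment is at most $C\|W\|_{\rm op}\|t_{m-1}^Tu_m\|^2/M\prec M^{-3/2}\theta$. Its sum is also $O_\prec(\mu\theta)$.

The third is $O_\prec(\mu\sqrt\theta\,\|d_m\|)$, so its centered sum is $O_\prec(\mu\theta)$. To find its mean, write it as

$$\xi_m\bar\gamma_m\|b_m\|^2\,(z_m^Tu_m)\chi_m+O_\prec(\mu\theta/M).$$

By Lemma 3(b), $\xi_m\bar\gamma_m\|b_m\|^2-|\gamma_m|^2q_{m-1}$ has conditional $L^2$ norm $O_\prec(M^{-1/2})$. The other two factors have $L^4$ norms $O_\prec(M^{-1/2})$. By Lemma 3(a), their product has mean $M^{-1}u_m^T\bar v(\rho)+O(M^{-2})$. Altogether,

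$$u^Tt_ka_k=\frac{\alpha^2}{M}\sum_{k-s<m\le k}q_{m-1}\,u^TP^{k-m}\bar v(\rho)+O_\prec(\mu\theta).$$

Dividing by the denominator of Eq. (4) proves Eq. (14) for $l=k$, with $\pi_m$ proportional to $q_{m-1}$.

We now treat $l>k$, for either choice of $k$. We always have $J_m(a)\le CM^{-1/4}\|a\|\prec\mu$. If $V_m(a)\le2$ for $k\le m<l$, then Eq. (8) gives Eq. (14) at time $l$. This in turn gives $V_l(a)\le2$. So both hold for all $l$.

Eq. (9) now reads

$$J_l\le O_\prec\big((M\theta)^{-1/2}\big)+\mathbf 1_{l-k<\omega_K}J_k+L^{-1}\max J_m .$$

If $k=0$, then $J_0=\|W\|\prec M^{-1/2}$, and we take the maximum over $l$. If $k=j-s$ and $l\ge j$, we can iterate the inequality $\lfloor s/\omega_K\rfloor\ge L^2/2$ times without meeting the middle term. In both cases the bound on $J_l(a)$ follows. ∎

### 6.1 Proof of Theorem 1

Let $j\le\min(N,M^{4/3}L^{-C_0})$. By Eq. (1),

$$a^T(r_N-r_{j-1})a=\xi_j(v_j^Tt_{j-1}a)^2+\sum_{l>j}\xi_l(v_l^Tt_{l-1}a)^2.\tag{15}$$

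For $p\le2s$ we have $|v_j^T(P^p-I)\bar v(\rho)|\le p\|W\|^2\le CL^{-5}$. By Eqs. (7) and (14), the first term of Eq. (15) is therefore $\gamma_j(v_j^T\bar v(\rho))^2+O(L^{-5})$.

The remaining sum is the echo of the deeper scatterers. Each of its terms is $O_\prec(\mu^2)$ for every possible $\rho_l$, by Eqs. (3) and (14). We bound its moments using Lemma 9 for $l<2n_*$ and Proposition 8 for $l\ge2n_*$. By Lemma 3(c), the conditional means have total modulus at most

$$CM^{-2}\sum_{l\ge j}T_l(a)\prec M^{-2/3}/\theta .$$

By Lemma 3(b), the conditional variances total at most

$$C\sum_{l\ge j}J_l(a)^4\prec\frac{n_*}{(M\theta)^2}\prec M^{-2/3}/\theta^2 .$$

By Lemma 4, the echo is $O_\prec(M^{-1/3}/\theta+\mu^2)$.

Given the medium, $a^TZa$ is Gaussian with variance $\|a\|^4$. So w.o.p. the measurement error $a^T(E+\sigma Z)a$ is also $O_\prec(M^{-1/3}/\theta)$.

Finally, $M^{-1/3}/\theta\le M^{-1/3}+L^{-C_0}$, and none of the implied powers of $L$ depends on $C_0$. For $C_0$ large enough we conclude that, w.o.p. and simultaneously for all $j$ and $\rho$,

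$$\mathsf C_j(\rho)=\gamma_j\big(v(\rho_j)^T\bar v(\rho)\big)^2+O(L^{-5}).$$

By Lemma 3(e), $|\mathsf C_j|$ is maximized only at $\rho_j$, and $\mathsf C_j(\rho_j)=\gamma_j+o(1)$. Thus step $j$ of the algorithm is correct whenever the earlier steps are. ∎

## 7. The information carried by the open channels

We now prove Theorem 2, so $N\le M^2$. Put $\tau_0=M^{-2A-6}$ and $n=\lceil M^{4/3}L\rceil$. We first count the channels whose transmission is not far below the noise level.

**Proposition 10.** *Suppose $N\ge n$. The number $d$ of eigenvalues of $t_n^*t_n$ in $[\tau_0,1]$ satisfies $\mathbb E\,d^2\le CM^{4/3}$.*

*Proof.* Let $\beta=1/(1+\tau_0^2)$ and

$$\Phi_m=\log\det(I+\tau_0^{-2}t_m^*t_m),\qquad F=t_{m-1}(I-\beta r_{m-1}^*r_{m-1})^{-1}t_{m-1}^* .$$

A transmission coefficient $\tau$ of $t_{m-1}$ corresponds to the eigenvalue $(1+\tau_0^2)\tau/(\tau_0^2+\tau)\in[0,1]$ of $F$. The function $(1+x)\log(1+x)/x$ is increasing, so

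$$\Phi_{m-1}\le\log(1+\tau_0^{-2})\operatorname{tr}F\le CL\operatorname{tr}F .$$

Put $f=v_m^TF\bar v_m$ and $R=(I-\beta F)r'_{m-1}$, so that $\|R\|_{\rm op}\le1$. Appendix B shows that

$$e^{\Phi_m-\Phi_{m-1}}=\frac{|1-\gamma_mv_m^TRv_m|^2-\beta|\gamma_m|^2f^2}{|1-\gamma_mv_m^Tr'_{m-1}v_m|^2}.\tag{16}$$

Hence $0\le\Phi_m\le\Phi_{m-1}+e_m$, where

$$e_m=2\log|1-\gamma_mv_m^TRv_m|-2\log|1-\gamma_mv_m^Tr'_{m-1}v_m|-cf^2,\qquad |e_m|\le C .$$

The identity $\log(1-x)=-\int_0^1x(1-ux)^{-1}du$ and Lemma 3(c) show that both logarithms have conditional mean $O(1/M)$. Also $\mathbb E_{m-1}f=\operatorname{tr}WF\ge c\Phi_{m-1}/(ML)$. Therefore

$$\mathbb E_{m-1}\Phi_m^2\le\Phi_{m-1}^2-\frac{c\,\Phi_{m-1}^3}{(ML)^2}+\frac{C\Phi_{m-1}}{M}+C .$$

The linear term is at most $1$ plus half the modulus of the cubic term. By Jensen's inequality, $y_m=\mathbb E\Phi_m^2$ then satisfies

$$y_m\le y_{m-1}-c\,y_{m-1}^{3/2}(ML)^{-2}+C .$$

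While $y_m$ exceeds a large multiple of $(ML)^{4/3}$, the quantity $y_m^{-1/2}$ grows by at least $c(ML)^{-2}$ per step. Once $y_m$ falls below that level, it never exceeds it by more than $C$. Thus

$$y_n\le C(ML)^4/n^2+C(ML)^{4/3}\le CM^{4/3}L^2 .$$

Since $\Phi_n\ge dL$, the proposition follows. ∎

### 7.1 Proof of Theorem 2

Each scatterer has entropy at most $CL$, so the information bound is immediate if $N\le2n$. Otherwise call the first $n$ and the last $n$ scatterers *outer*. Their entropy is at most $CM^{4/3}L^2$. It remains to bound the information given the outer scatterers.

Closed channels of the first $n$ layers stay closed. Indeed, let $x$ be $\mathcal F_n$-measurable and $m>n$. Eq. (2) and Lemma 3(c) give

$$\mathbb E_{m-1}T_m(x)\le(1+CM^{-2})T_{m-1}(x),$$

so $\mathbb E_nT_m(x)\le CT_n(x)$. Eq. (1) gives $\|(r_m-r_{m-1})x\|^2\le CT_{m-1}(x)$. Hence

$$\mathbb E_n\big[\|(r_N-r_n)x\|^2+\|t_Nx\|^2\big]\le CN^2\,T_n(x).\tag{17}$$

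Exchanging the two sides of the slab reverses the order of the layers and replaces $v$ by $\bar v$. This preserves Lemma 3(a,c). So Proposition 10 and Eq. (17) also hold for the last $n$ layers, illuminated from the right.

Let $\tilde r$ be the right reflection matrix of those $n$ layers, and put $X=S_N-\operatorname{diag}(r_n,\tilde r)$. This matrix is symmetric, and $\|X\|_{\rm op}\le2$. Let $\Pi$ project onto the incident eigen-wavefronts of the two outer stacks that have transmission coefficient at least $\tau_0$. It depends only on the outer scatterers, and

$$\mathbb E(\operatorname{rank}\Pi)^2\le CM^{4/3},\qquad \mathbb E\|X(I-\Pi)\|^2\le CM^5\tau_0\le\sigma^2 .$$

Condition on the outer scatterers. Choose a unitary $U$ whose first columns span the range of $\Pi$. The data are equivalent to $U^TXU+\sigma Z'$, where $Z'$ is again standard Gaussian. Entropy is subadditive, and Gaussians maximize it for a given second moment. So the conditional information is at most

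$$\sum_{p,p'}\log\Big(1+\sigma^{-2}\,\mathbb E\big[|(U^TXU)_{pp'}|^2\ \big|\ \text{outer}\big]\Big).$$

Each term with $p,p'\le\operatorname{rank}\Pi$ is at most $CL$. By the symmetry of $X$, the other terms total at most $2\sigma^{-2}\mathbb E[\|X(I-\Pi)\|^2\mid\text{outer}]$. Averaging over the outer scatterers gives $CM^{4/3}L+2$. This proves the information bound.

Let $\mathcal I_j$ be the mutual information between $\rho_j$ and $\hat S$. The positions are independent, so $\sum_j\mathcal I_j\le CM^{4/3}L^2$. A guess independent of $\rho_j$ is within distance $1$ of it with probability at most $C/(D\ell)\le CM^{-3}$. Apply the variational formula for relative entropy to $L$ times the indicator of success. It gives

$$L\,\mathbb P(|\hat\rho_j-\rho_j|\le1)\le\mathcal I_j+CM^{-2}.$$

Summing over $j\le M^2$ completes the proof. ∎

## Appendix A. Proof of Lemma 3

**(a)** The quantity $\kappa_n^2$ is comparable to $(D-|n|)/D$, and $D-|n|\ge1/4$. Hence $\sum\kappa_n^{-1}$ is comparable to $M$. The bounds on $w_n$ and $\|W\|$ follow, as does $w_n/\kappa_n\le C$.

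The $x$-grid has more than $2M$ points, so the functions $e^{2\pi ipx/D}$ with $|p|<M$ are orthonormal on it. This gives $\mathbb E\bar vv^T=W$. It also shows that the only nonzero entries of $\mathbb Evv^T$ are $w_n\mathbb Ee^{2i\kappa_ny}$, in positions $(n,-n)$. Summing a geometric series gives $|\mathbb Ee^{2i\kappa_ny}|\le C/(\kappa_n\ell)\le CM^{-3/2}$.

**(b)** The large sieve [22] states that, if real numbers $\lambda_i$ are separated by at least $\varsigma$ modulo $1$, then

$$\sum_{p=0}^{n_y-1}\Big|\sum_ic_ie^{2\pi i\lambda_ip}\Big|^2\le(n_y+\varsigma^{-1})\sum_i|c_i|^2 .$$

Expand $v^TX\bar v$ and group its terms by the value of $n-n'$. Different groups are orthogonal in $x$, and the group $n=n'$ is the mean. In any other group, the $y$-frequencies $\kappa_n-\kappa_{n'}$ are separated by at least $2\pi/D^2$, because $d^2\kappa_n/dn^2\le-2\pi/D^2$. We may therefore take $\varsigma=h/D^2$, and $\varsigma^{-1}\le3n_y$ since $\ell\ge D^2$. This proves the variance bound.

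For $v^TXv$, symmetrize $X$ and group the terms with $n\ge n'$ by the value of $n+n'$. Within a group, the frequencies $\kappa_n+\kappa_{n'}$ have the same separation.

Hölder's inequality for Schatten norms gives $\|W^{1/2}XW^{1/2}\|\le\|W\|\,\|X\|_{\rm op}$. The fourth moment bound follows by taking $X=YY^*$.

**(c)** Let $\varphi,\psi$ be unit vectors. Expand $(v^T\varphi)(v^T\psi)/(1-\gamma v^TRv)$ as a geometric series and keep the first $\lfloor1/8h\rfloor$ terms. The remainder is $O(e^{-cL^2})$. The average over $x$ of the retained terms is a finite sum

$$f(y)=\sum_\omega c_\omega e^{i\omega y},\qquad 0<\omega h\le\pi/2 .$$

For $u\ge0$ we have $v(x,y+iu)=e^{-u\kappa}v(x,y)$, where $\kappa=\operatorname{diag}(\kappa_n)$. This vector has norm at most one. Hence

$$|f(y+iu)|\le C\|W^{1/2}e^{-u\kappa}\varphi\|\,\|W^{1/2}e^{-u\kappa}\psi\| .$$

So $|f|\le C$ on the real line, and

$$\Big|\sum_\omega\frac{c_\omega}{\omega}e^{i\omega y}\Big|=\Big|\int_0^\infty f(y+iu)\,du\Big|\le C\max_n\frac{w_n}{\kappa_n}\le C .$$

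On $(0,\pi/2]$, write $(e^{iu}-1)^{-1}=(iu)^{-1}+\varrho(u)$, with $\varrho$ smooth and compactly supported on $\mathbb R$. Multiplying the coefficients $c_\omega$ by $\varrho(\omega h)$ convolves $f$ with a kernel of bounded $L^1$ norm. Therefore

$$F(y)=\sum_\omega\frac{c_\omega e^{i\omega y}}{e^{i\omega h}-1}$$

is bounded by $C/h$. Since $f(y)=F(y+h)-F(y)$, the average of $f$ over the $y$-grid has modulus at most $C/(hn_y)\le CM^{-2}$.

**(d)** We use van der Corput's test [23, Theorems 5.9 and 5.13]. Suppose that $f$ is real and $\lambda\le|f^{(k)}|\le B\lambda$ on an interval of length at most $M$, and put $Q=2^{k-1}$. The sum of $e^{2\pi if(n)}$ over that interval is then

$$O\big(B^{2/Q}M\lambda^{1/(2Q-2)}+M^{1-2/Q}\lambda^{-1/(2Q-2)}\big).$$

Take $f(n)=nx/D+y\sqrt{1-n^2/D^2}$ with $1\le|y|\le M^{A+3}$. Every derivative of $\sqrt{1-u^2}$ of even order $k\ge2$ is at most $-c_k<0$ on $(-1,1)$, as its Taylor series shows. On $|n|\le(1-\eta)D$, the test therefore applies with $\lambda$ comparable to $|y|/M^k$ and $B\le C\eta^{-k}$.

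If $|y|\le M^{3/2}$, choose $k=2$. Otherwise choose the even $k\ge4$ with $M^{-5/2}<|y|/M^k\le M^{-1/2}$. In both cases the sum over any subinterval is at most $C\eta^{-C}M\min(|y|,M)^{-c}$.

On this range $w_n\le C/(M\sqrt\eta)$, and $w_n$ is monotone on each side of zero. We may thus insert the weights by partial summation. For $\eta\ge1/M$, the omitted modes have total weight $O(\sqrt\eta)$. Choosing $\eta$ to be a small negative power of $\min(|y|,M)$ gives, for every interval $\mathcal J$ of modes,

$$\Big|\sum_{n\in\mathcal J}w_ne^{i(2\pi nx/D+\kappa_ny)}\Big|\le C\min(|y|,M)^{-c}.\tag{18}$$

Sites in different layers have $|y|\ge\ell/2\ge M$. One more partial summation proves (d).

**(e)** Let $G(x,y)$ be the sum in Eq. (18) over all modes, with $|x|\le D/2$. By Eq. (18), $|G|\le1/2$ when $|y|$ exceeds a constant $C_1$. For $|y|\le C_1$, partial summation against the geometric series in $n$ gives $|G|\le C\sqrt\eta+C/(\sqrt\eta\,|x|)$. So $|G|\le1/2$ outside a fixed box.

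On that box $G$ converges, with all its derivatives, to the characteristic function of the uniform law on a half circle of radius $2\pi$. This limit has modulus less than one away from the origin. Its squared modulus has a negative definite Hessian at the origin. Since $|G|^2$ attains its maximum value $1$ there, we obtain

$$1-|G(x,y)|\ge c\min(1,x^2+y^2).$$

Distinct sites are at least $h/2$ apart, which proves (e). ∎

## Appendix B. Derivation of Eq. (16)

We have $I+\tau_0^{-2}t^*t=(1+\tau_0^{-2})(I-\beta r^*r)$. So $e^{\Phi}$ is a constant multiple of the determinant of

$$\mathcal H=\begin{pmatrix}I&\sqrt\beta\,r\\ \sqrt\beta\,r^*&I\end{pmatrix}.$$

Drop the subscripts, and let $G=(I-\beta r^*r)^{-1}$. Since $r$ is symmetric,

$$\mathcal H^{-1}=\begin{pmatrix}\bar G&-\sqrt\beta\,rG\\ -\sqrt\beta\,Gr^*&G\end{pmatrix}.$$

Replacing $r$ by $r+\xi bb^T$ adds $U\Xi U^*$ to $\mathcal H$, where

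$$U=\begin{pmatrix}b&0\\0&\bar b\end{pmatrix},\qquad \Xi=\sqrt\beta\begin{pmatrix}0&\xi\\ \bar\xi&0\end{pmatrix}.$$

The determinant is multiplied by

$$\det(I_2+\Xi U^*\mathcal H^{-1}U)=|1-\beta\xi\,b^TGr^*b|^2-\beta|\xi|^2(b^TG\bar b)^2 .$$

Here $b^TG\bar b=f$. Unitarity gives $r^*t^T=-t^*r'$, so $b^TGr^*b=-v^TFr'v$. Substituting $\xi=\gamma/(1-\gamma v^Tr'v)$ yields Eq. (16).
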